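# A Direct Proof of the Error Bound for Batch-Mode Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu, Zhang and Han select examples for labeling by minimizing an upper bound on the error of the class probabilities estimated by logistic regression. They deduce this out-of-sample bound from a second-order bound on the weight vector. In this paper, we prove it in a few lines from the first-order optimality condition and the Cauchy–Schwarz inequality. The proof covers every design, every regularization parameter and every realization of the labels, and it gives a smaller constant. We also show that the bound on the weight vector, which our proof avoids, is false as stated. It becomes true, with its original constant, when the regularization parameter is at least $1/(8n)$, where $n$ is the sample size.

## 1 INTRODUCTION

An active learner has to judge a training sample before paying for its labels. One way to do so is to bound the prediction error in terms of the unlabeled examples, and then to choose the examples that make the bound small. Gu, Zhang and Han [5] carried out this program for $\ell_2$-regularized logistic regression. Their main result [5, Theorem 2] bounds the squared error of the class probabilities on a validation set by a trace involving the inverse of the regularized Fisher information matrix.

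Their argument has two stages. The first bounds the error of the weight vector [5, Theorem 1]. It expands the objective to second order, bounds it from below on a sphere around the true parameter, and uses convexity to confine the estimator to the enclosed ball. The second stage transfers this estimate to the class probabilities.

We show that the first stage can be removed. The optimality condition writes $2\lambda\widehat{\mathbf w}$ as an average of vectors in the unit ball, and the main result needs no other information about the estimator. Our proof uses no expansion of the objective, no lower bound on its curvature, no localization, and no property of the label distribution.

Two statements in [5] require care. First, the trace in the main result depends on the labels, but it is printed without an expectation. We prove the inequality with the expectation on both sides and on neither side, and show that this clarification is necessary. Second, the bound on the weight vector is false for small $\lambda$, so it cannot be proved in its stated generality. We give a counterexample and a corrected version.

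Section 2 contains the complete proof of the main result. Section 3, on which that proof does not depend, treats the weight vector. Section 4 discusses earlier work, and Section 5 concludes.

## 2 FINITE SAMPLE ANALYSIS OF THE CLASS PROBABILITIES

We first recall the setting of [5], and then state and prove the bound.

### 2.1 NOTATION

Vectors and matrices are set in bold, and $\|\cdot\|_2$ is the Euclidean norm. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite, and $\lambda_{\min}$ and $\lambda_{\max}$ denote the extreme eigenvalues. The sigmoid function is $\sigma(a)=1/(1+e^{-a})$. Its derivative $\sigma'=\sigma(1-\sigma)$ takes values in $(0,1/4]$.

### 2.2 LOGISTIC REGRESSION

Fix training examples $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ with $\|\mathbf x_i\|_2\le1$, and arbitrary validation examples $\mathbf V=[\mathbf v_1,\dots,\mathbf v_m]\in\mathbb R^{d\times m}$. The model is $\Pr(y|\mathbf x;\mathbf w)=\sigma(y\mathbf w^\top\mathbf x)$ for $y\in\{\pm1\}$. The labels $y_i$ follow this model with a parameter $\mathbf w_*$ satisfying $\|\mathbf w_*\|_2\le R$, and $\mathbb E_{Y|X}$ denotes expectation over them. For $\lambda>0$, the estimator is

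$$\widehat{\mathbf w}=\arg\min_{\mathbf w}\ \lambda\|\mathbf w\|_2^2-\frac1n\sum_{i=1}^n\log\sigma(y_i\mathbf w^\top\mathbf x_i).\tag{1}$$

Write $\Delta=\widehat{\mathbf w}-\mathbf w_*$ and $\mathbf w_\alpha=\mathbf w_*+\alpha\Delta$ for $\alpha\in[0,1]$. Let $\mathbf D$ and $\mathbf\Sigma(\alpha)$ be the diagonal matrices with entries $D_{ii}=\sigma'(\mathbf w_*^\top\mathbf x_i)$ and $\Sigma_{jj}(\alpha)=\sigma'(\mathbf w_\alpha^\top\mathbf v_j)$, and set

$$\mathbf H=\frac1n\mathbf X\mathbf D\mathbf X^\top,\qquad \mathbf A=\lambda\mathbf I+\mathbf H.$$

The two quantities to be compared are

$$\mathrm{Err}=\sum_{j=1}^m\big(\Pr(y|\mathbf v_j;\widehat{\mathbf w})-\Pr(y|\mathbf v_j;\mathbf w_*)\big)^2,$$

$$T(\alpha)=\mathrm{tr}\big(\mathbf A^{-1}\mathbf V\mathbf\Sigma(\alpha)\mathbf V^\top\big)=\sum_{j=1}^m\Sigma_{jj}(\alpha)\,\mathbf v_j^\top\mathbf A^{-1}\mathbf v_j .$$

Each term of $\mathrm{Err}$ is the same for $y=1$ and $y=-1$.

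### 2.3 THE OUT-OF-SAMPLE ERROR BOUND

The constant in [5, Theorem 2] is $C_2=(1+\lambda R)^2(\lambda+1)^2/\lambda^2$. We obtain the bound with

$$K=\frac14\Big(\lambda+\frac14\Big)\Big(R+\frac1{2\lambda}\Big)^2 .$$

Since $\lambda+1/4\le(\lambda+1)^2$ and $R+1/(2\lambda)\le(1+\lambda R)/\lambda$, we have $K\le C_2/4$.

**Theorem 1.** *In the setting of Section 2.2, the following hold for every $\lambda>0$.*

*(a) For every realization of the labels, there is an $\alpha\in[0,1]$ such that $\mathrm{Err}\le K\,T(\alpha)$.*

*(b) There is a nonrandom $\alpha\in[0,1]$ such that $\mathbb E_{Y|X}[\mathrm{Err}]\le K\,\mathbb E_{Y|X}[T(\alpha)]$.*

*Proof.* The gradient of the objective in Eq. (1) vanishes at $\widehat{\mathbf w}$, so

$$2\lambda\widehat{\mathbf w}=\frac1n\sum_{i=1}^n y_i\,\sigma(-y_i\widehat{\mathbf w}^\top\mathbf x_i)\,\mathbf x_i.\tag{2}$$

The right side has norm at most $1$, and hence $\|\Delta\|_2\le R+1/(2\lambda)$. Also, $D_{ii}\le1/4$ and $\|\mathbf x_i\|_2\le1$ give $\mathbf A\preceq(\lambda+1/4)\mathbf I$. Therefore

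$$(\Delta^\top\mathbf v_j)^2\le\|\Delta\|_2^2\,\|\mathbf v_j\|_2^2\le4K\,\mathbf v_j^\top\mathbf A^{-1}\mathbf v_j .$$

By the fundamental theorem of calculus and $0<\Sigma_{jj}(\alpha)\le1/4$,

$$\big(\sigma(\widehat{\mathbf w}^\top\mathbf v_j)-\sigma(\mathbf w_*^\top\mathbf v_j)\big)^2=(\Delta^\top\mathbf v_j)^2\Big(\int_0^1\Sigma_{jj}(\alpha)\,d\alpha\Big)^2\le K\,\mathbf v_j^\top\mathbf A^{-1}\mathbf v_j\int_0^1\Sigma_{jj}(\alpha)\,d\alpha .$$

Summing over $j$ gives

$$\mathrm{Err}\le K\int_0^1T(\alpha)\,d\alpha.\tag{3}$$

A continuous function on $[0,1]$ attains its average, which proves (a). For (b), take the expectation of Eq. (3), which is a finite sum over label vectors, and apply the same fact to $\alpha\mapsto\mathbb E_{Y|X}[T(\alpha)]$. □

**Remark 1:** The display in [5, Theorem 2] has the mixed form $\mathbb E_{Y|X}[\mathrm{Err}]\le C_2T(\alpha)$. Its right side is random, and the accompanying proof sketch drops the expectation in its first line. Parts (a) and (b) cover both consistent readings. Part (b) also implies that the mixed inequality holds for at least one realization of the labels.

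It need not hold for all realizations, even if $\alpha$ may depend on them. Take $n=d=m=1$, $x_1=\epsilon\in(0,1]$, $v_1=1$, $w_*=R=1/\epsilon$ and $\lambda=\epsilon^2$. By Eq. (2), $\widehat w=y_1t/\epsilon$, where $t\in(0,1)$ solves $2t=\sigma(-t)$. As $\epsilon\to0$, we get $\mathbb E_{Y|X}[\mathrm{Err}]\to\Pr(y_1=-1)=\sigma(-1)>0$. When $y_1=1$, however, $w_\alpha\ge t/\epsilon$ for all $\alpha$, so $\max_\alpha C_2T(\alpha)\le16\epsilon^{-6}e^{-t/\epsilon}\to0$.

**Remark 2:** The proof uses only that $\mathbf A$ is positive definite and $\mathbf A\preceq(\lambda+1/4)\mathbf I$. Theorem 1 therefore holds for every such matrix. In particular, the validity of the bound does not by itself single out the Fisher information as the right matrix for selecting examples. This observation does not affect the experimental findings of [5].

## 3 FINITE SAMPLE ANALYSIS OF THE WEIGHT VECTOR

We now turn to the intermediate result of [5]. Let $\mu=\lambda_{\min}(\mathbf H)\in[0,1/4]$, so that $\lambda_{\max}(\mathbf A^{-1})=1/(\lambda+\mu)$. Theorem 1 of [5] asserts that, for all $\lambda>0$,

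$$\mathbb E_{Y|X}\big[\|\Delta\|_2\big]\le\frac{1+2\lambda R}{\lambda+\mu}.\tag{4}$$

In this section the labels are independent given $\mathbf X$, as is usual in the logistic model.

### 3.1 A COUNTEREXAMPLE

Take $d=1$, $x_1=\dots=x_n=1$, $w_*=0$ and $R=1$. Then $\mu=1/4$, and the right side of Eq. (4) is less than $4$ for every $\lambda>0$. Given $t>0$, choose $\lambda=\sigma(-t)/(2t)$. With probability $2^{1-n}$ all the labels agree, in which case Eq. (2) gives $\widehat w=y_1t$. The left side of Eq. (4) is thus at least $2^{1-n}t$.

For $n=1$ and $t=5$, this already contradicts Eq. (4). Letting $t\to\infty$ shows that it fails for every $n$, even after multiplying its right side by a constant.

The difficulty lies in the quadratic lower bound in the proof sketch of [5], which applies the curvature at $\mathbf w_*$ throughout a ball. The curvature of the logistic loss can be much smaller away from $\mathbf w_*$.

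### 3.2 A CORRECTED BOUND

Accounting for this decay, by the self-concordance idea of Bach [2], leads to the following result.

**Theorem 2.** *For every $\lambda>0$,*

$$\mathbb E_{Y|X}\big[\|\Delta\|_2\big]\le\Big(\frac12+\lambda R+\frac1{16\lambda n}\Big)\frac1{\lambda+\mu}.$$

*In particular, Eq. (4) holds whenever $\lambda\ge1/(8n)$.*

*Proof.* Put $r=\|\Delta\|_2$, $\rho=\|\mathbf w_*\|_2$, $a_i=\mathbf w_*^\top\mathbf x_i$ and $b_i=\Delta^\top\mathbf x_i$, so that $|a_i|\le\rho$ and $|b_i|\le r$. Since $y\sigma(-ya)=(1+y)/2-\sigma(a)$, Eq. (2) can be written as

$$2\lambda\widehat{\mathbf w}+\frac1n\sum_{i=1}^n\big(\sigma(a_i+b_i)-\sigma(a_i)\big)\mathbf x_i=\boldsymbol\xi,\qquad \boldsymbol\xi=\frac1n\sum_{i=1}^n\Big(\frac{1+y_i}2-\sigma(a_i)\Big)\mathbf x_i.\tag{5}$$

The summands of $\boldsymbol\xi$ are independent and centered, so $\mathbb E_{Y|X}\|\boldsymbol\xi\|_2^2\le1/(4n)$.

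We have $|(\log\sigma')'|=|1-2\sigma|\le1$, and hence $\sigma'(a_i+\alpha b_i)\ge e^{-\alpha r}\sigma'(a_i)$. For $r>0$, integrating over $\alpha\in[0,1]$ gives

$$b_i\big(\sigma(a_i+b_i)-\sigma(a_i)\big)\ge\sigma'(a_i)\,b_i^2\,\frac{1-e^{-r}}r .$$

Take the inner product of Eq. (5) with $\Delta/r$. Using $\Delta^\top\widehat{\mathbf w}\ge r^2-\rho r$ and $\Delta^\top\mathbf H\Delta\ge\mu r^2$, we obtain

$$2\lambda(r-\rho)+\mu(1-e^{-r})\le\|\boldsymbol\xi\|_2,\tag{6}$$

which is also true when $r=0$. We claim that

$$\lambda r\le\lambda R+\frac{\|\boldsymbol\xi\|_2}2\qquad\text{and}\qquad\mu r\le\frac14+\frac{\|\boldsymbol\xi\|_2^2}{4\lambda}.\tag{7}$$

The first inequality is immediate from Eq. (6). The second is clear if $r<1$, because $\mu\le1/4$. If $r\ge1$, then $1-e^{-r}\ge1/2$, and multiplying Eq. (6) by $\mu$ gives

$$2\lambda\mu(r-\rho)\le\mu\|\boldsymbol\xi\|_2-\frac{\mu^2}2\le\frac{\|\boldsymbol\xi\|_2^2}2 .$$

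It remains to check that $\mu\rho\le1/4$. Indeed,

$$|a|\,\sigma'(a)=\frac{|a|}{2+2\cosh a}\le\frac{|a|}{4+a^2}\le\frac14,$$

so $\mu\rho^2\le\mathbf w_*^\top\mathbf H\mathbf w_*=\frac1n\sum_ia_i^2\sigma'(a_i)\le\rho/4$.

Finally, add the two inequalities in Eq. (7) and take expectations, using $\mathbb E_{Y|X}\|\boldsymbol\xi\|_2\le1/2$ and $\mathbb E_{Y|X}\|\boldsymbol\xi\|_2^2\le1/(4n)$. □

## 4 RELATED WORK

The closest work is [5], to which the out-of-sample bound is due. The idea of following the segment from $\mathbf w_*$ to $\widehat{\mathbf w}$ also comes from there. Their sketch applies the mean value theorem to each validation example, which may give a different $\alpha$ for each one. Integrating first, as in Eq. (3), supplies the common $\alpha$ that the statement requires. Their analysis of the weight vector follows the localization technique of Ravikumar et al. [7]. Our comparison refers to the sketches in the published paper, as its supplementary material was not available to us. We know of no other proof of the bound.

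A second line of work concerns regularization with Lipschitz losses. Eq. (2) and the resulting estimate $\|\widehat{\mathbf w}\|_2\le1/(2\lambda)$ are standard; see the representer theorems in [9] and the related stability estimates in [3]. In active learning, Regol et al. [8] used deterministic estimates of order $1/\lambda$ to bound the change in logistic predictions when labels are altered. Our contribution in Section 2 is the observation that an estimate this elementary already implies the bound of [5].

A third line of work studies the curvature of the logistic loss. The inequality $\sigma'(a+b)\ge e^{-|b|}\sigma'(a)$ underlies the analysis of Bach [2], and an integrated form of it was used by Faury et al. [4]. We borrow this device in Theorem 2. The counterexample in Section 3.1 rests on the classical fact that the unpenalized likelihood has no maximizer on separated data [1]. Jun et al. [6] give fixed-design confidence bounds for the unpenalized estimator under a burn-in condition.

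## 5 CONCLUSIONS AND FUTURE WORK

The out-of-sample bound of Gu, Zhang and Han follows from the optimality condition of regularized logistic regression and one integration, for every realization of the labels and with a smaller constant. Their bound on the weight vector is not needed for it. That bound fails in general and holds for $\lambda\ge1/(8n)$. We have not determined how far this threshold can be lowered, and leave that question open.

## References

[1] A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71(1):1–10, 1984.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[4] L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. In *ICML*, 2020.

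[5] Q. Gu, T. Zhang, and J. Han. Batch-mode active learning via error bound minimization. In *UAI*, 2014.

[6] K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222, 2020.

[7] P. Ravikumar, M. J. Wainwright, and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *The Annals of Statistics*, 38(3):1287–1319, 2010.

[8] F. Regol, S. Pal, Y. Zhang, and M. Coates. Active learning on attributed graphs via graph cognizant logistic regression and preemptive query generation. In *ICML*, 2020.

[9] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
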